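# Classification in a Large Network with Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes observes an independent uniform variable on $[0,1)$. A leader must decide, with error probability at most $\varepsilon\le1/16$, whether a $\pm1$-weighted sum of these variables exceeds its mean. For large $n$, we determine the least expected sum rate of an $r$-round protocol to within a constant number of bits per node, uniformly in $r\ge2$ and $\varepsilon$. When $\varepsilon\ge2^{-n}$, two rounds cost $\frac32\log\log(1/\varepsilon)+O(1)$ bits per node, three rounds cost $\frac12\log\log(1/\varepsilon)+O(1)$, and further rounds save only $O(1)$. As $n\to\infty$ and $\varepsilon\to0$, one round costs $\log(1/(\pi\varepsilon))+o(1)$ bits per node. The uniform quantizer attains this rate, which proves an asymptotic form of a conjecture of Vaishampayan. For zero-error protocols within $O(n)$ bits of the least sum rate, the least probability of needing a third round is $2^{-\Theta(n^{1/3})}$, and each further round adds one exponential.

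## I. Introduction

A linear classifier is to be evaluated on measurements held by $n$ different sensor nodes. Vaishampayan [1] analyzed two protocols for this task, one with a single round and one with no limit on the number of rounds. We ask how much each additional round is worth. We treat the balanced case of [1], in which the inputs are independent and uniform, the weights are $\pm1$, and the threshold is the mean of the weighted sum.

Let $R_r(n,\varepsilon)$ be the least expected sum rate with at most $r$ rounds and error probability at most $\varepsilon$. Logarithms are to base 2. For $0<\varepsilon\le1/16$ put
$$L_1=\log(1/\varepsilon),\qquad L_{j+1}=\max(4,\log L_j),\qquad K_j=\min(n,L_j),$$
and for $r\ge2$ put
$$\Phi_r=\max\Big\{\tfrac12\log K_1,\ \ \log L_{r-1}+\tfrac12\log K_{r-1}\Big\}.$$
Our main result (Theorems 1 and 3) is that
$$R_r(n,\varepsilon)=n\Phi_r+O(n)\qquad(n\ge n_0,\ r\ge2),\tag{1}$$
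where $n_0$ and the implied constant are absolute. For $2^{-n}\le\varepsilon\le1/16$ and large $n$, the rates are as follows.

| Rounds | Bits per node |
|---|---|
| 1 | $\log(1/(\pi\varepsilon))+o(1)$, as $n\to\infty$ and $\varepsilon\to0$ |
| 2 | $\frac32\log\log(1/\varepsilon)+O(1)$ |
| 3 or more | $\frac12\log\log(1/\varepsilon)+O(1)$ |

Sec. II reviews earlier work and Sec. III fixes the model. Secs. IV and V give the protocols, and Sec. VI gives the matching lower bounds. Sec. VII treats zero-error stopping times, and Sec. VIII concludes.

## II. Background

In the balanced case, the zero-error protocol of [1] uses about $\frac12\log n$ rounds on average and $(1+\log3)n$ bits per round. The lower bound given there for general $n$ is $n$ bits and does not involve the number of rounds. It is also conjectured in [1] that the uniform quantizer is the best one-way encoder. Like [1], we follow Orlitsky and El Gamal [2] in bounding the rate by the entropy of a rectangular partition.

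Ma, Ishwar and Gupta [3] study multiround computation for long blocks of discrete sources. Viola [4] treats the sign of a sum on worst-case inputs. Diddapur and Sawettamalya [5] give a trade-off between rounds and bits for a two-party majority problem at constant error.

Two results on other problems are closest to ours. Brody et al. [6] show that the expected cost of testing equality in $r$ rounds is an iterated logarithm. Lorden [7] shows that three-stage hypothesis tests can be asymptotically as efficient as sequential tests in settings where two-stage tests cannot. Our protocol uses a familiar idea from each setting: message lengths that grow as a tower, and a second stage sized by the outcome of the first. The main work here is the lower bound, which must account for all $n$ nodes and allow variable-length messages and arbitrary measurable quantizer cells.

## III. Problem Setup

Node $i$ observes $X_i$, and the $X_i$ are iid uniform on $[0,1)$. Replacing $X_i$ by $1-X_i$ where the weight is $-1$ turns the balanced classifier ($\gamma=0$ in [1]) into
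$$f(\mathbf X)=\mathbf 1\{S\ge a\},\qquad S=\sum_iX_i,\quad a=n/2.$$
For a set $I$ of nodes, write $S_I=\sum_{i\in I}X_i$.

In each round, all sensors simultaneously send messages, possibly empty, to a separate leader. The leader may then reply to each sensor individually. A sensor's message is a measurable function of its input and the replies it has received. Given the past, its possible messages form a countable set whose lengths satisfy Kraft's inequality. This covers prefix codes, and also the charge of $\log M$ bits for an $M$-word codebook used in [1].

The leader outputs a label after $T$ rounds, where $T$ is finite almost surely. The sum rate $R_{sum}$ is the expected number of bits sent in both directions. Thus $R_r(n,\varepsilon)$ is the infimum of $R_{sum}$ over protocols with $T\le r$ and error probability $P_e\le\varepsilon$. Announcing the label to all sensors adds $n$ bits and does not affect (1).

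Let $\Pi_j$ denote the sensors' messages in the first $j$ rounds, and let $\Pi$ denote all their messages. The inputs producing a given value of $\Pi_j$ form a product set $A_1\times\dots\times A_n$, called a *cell*. Given the cell, the $X_i$ are independent and uniform on the $A_i$. Let $w_i(j)=|A_i|$ be the Lebesgue measure of side $i$. Kraft's inequality gives
$$\sum_iE\log\frac1{w_i(j)}=H(\Pi_j)\le H(\Pi)\le R_{sum}.\tag{2}$$
Our lower bounds are bounds on $H(\Pi)$. They remain valid if every sensor hears all messages of earlier rounds free of charge.

Let $U_1,U_2,\dots$ be iid uniform on $[-\frac12,\frac12]$, and let $V_k=U_1+\dots+U_k$. We use the local limit theorem, by which the density of $V_k/\sqrt k$ converges uniformly to that of $N(0,1/12)$. We also use two inequalities for independent $X_i$ that are uniform on sets of measure $w_i$. The rearrangement inequality of Brascamp, Lieb and Luttinger [8] gives, for every Borel set $J$,
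$$\Pr[S_I\in J]\le\Pr\Big[\Big|\sum_{i\in I}w_iU_i\Big|\le|J|/2\Big].\tag{3}$$
Ball's cube slicing theorem [9] bounds the density of $\sum_Iw_iU_i$ by $(2/\sum_Iw_i^2)^{1/2}$. By (3), the density $p_I$ of $S_I$ obeys the same bound:
$$\|p_I\|_\infty\le\Big(2\Big/\sum_{i\in I}w_i^2\Big)^{1/2}.\tag{4}$$

Throughout, $c$ denotes a positive absolute constant whose value may change.

## IV. A Bit-Exchange Protocol with Few Rounds

Say that the leader is at *depth* $b$ when it knows the first $b$ binary digits of every $X_i$. Let $D_b$ be the sum of the midpoints of the resulting intervals, minus $a$. The remainder $S-a-D_b$ is independent of these digits and is distributed as $2^{-b}V_n$. Define the margin
$$z_b=2^b|D_b|/\sqrt n .$$

**Lemma 1.** For $y\ge1$, $\Pr[z_b\le y]\le8y2^{-b}$.

*Proof.* By Chebyshev's inequality, the remainder has absolute value at most $2^{-b}\sqrt n$ with probability at least $11/12$, independently of $z_b$. If also $z_b\le y$, then $|S-a|\le2y2^{-b}\sqrt n$. By (4), this last event has probability at most $4\sqrt2\,y2^{-b}$. ∎

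### A. Description

The parameters are $1\le K\le n$ and $\Lambda\ge4$. Put $K'=\min(K,\Lambda)$, $\Lambda_1=\Lambda$, $\Lambda_{j+1}=2^{\Lambda_j}$, and
$$b_1=\big\lceil\log\max(\sqrt K,\Lambda\sqrt{K'})\big\rceil,\qquad b_{j+1}=b_1+\lceil2\Lambda_j\rceil .$$

Round 1 brings the leader to depth $b_1$. If the margin after round $j$ exceeds $\sqrt K$, the leader stops and decides by the sign of the current $D_b$. Otherwise round $j+1$ brings it to depth $b_{j+1}$.

There is one exception. If the margin $z$ after round 1 satisfies $2\sqrt{K'}<z\le\sqrt K$, then round 2 goes only to depth $b_1+d$, where
$$d=\min\big(\lceil2\Lambda\rceil,\ \lceil\log(2\sqrt K/z)\rceil\big).$$

After each round, the leader sends every sensor the number of further digits it wants, in unary. Zero means stop.

### B. Analysis

**Theorem 1.** The protocol has $R_{sum}\le nb_1+O(n)$ and
$$\Pr[T>j]\le10/\Lambda_j^2\qquad(j\ge2).\tag{5}$$
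Its error probability is at most $e^{-2K}$, and is zero if $K=n$. Consequently, $R_r(n,\varepsilon)\le n\Phi_r+O(n)$ for $r\ge2$ and $0<\varepsilon\le1/16$.

*Proof.* Given the digits known on stopping, an error has probability at most $\Pr[V_n\ge\sqrt{nK}]$. This is at most $e^{-2K}$ by Hoeffding's inequality, and it is zero if $K=n$.

By Lemma 1, the probability of continuing from depth $b_j$, $j\ge2$, is at most $8\sqrt K2^{-b_j}\le8/\Lambda_j^2$. For (5), it remains to consider an exceptional second round with $d<\lceil2\Lambda\rceil$. Here $K'<K$, so $K'=\Lambda$ and $z^2>4\Lambda$. The new stopping threshold for $|D_{b_1+d}|$ is
$$2^{-b_1-d}\sqrt{nK}\le|D_{b_1}|/2 .$$
Continuing therefore requires $|D_{b_1+d}-D_{b_1}|\ge|D_{b_1}|/2$. Given round 1, this difference is a sum of $n$ independent centered terms, each in an interval of length $2^{-b_1}$. Hoeffding's inequality bounds the probability by $2e^{-z^2/2}\le2/\Lambda_2^2$. This proves (5).

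The expected number of digits sent by a sensor after round 1 has three parts.

- An ordinary second round contributes at most $3\Lambda\cdot16\sqrt{K'}2^{-b_1}\le48$.
- In an exceptional second round, $d\ge t$ implies $2<z<4\sqrt K2^{-t}$. This has probability at most $32\cdot2^{-t}$, so the contribution is at most 32.
- Later rounds contribute at most $\sum_{j\ge2}3\Lambda_j\cdot10/\Lambda_j^2=O(1)$.

Every continuation requests at least one digit. The unary replies therefore also cost $O(1)$ bits per node on average.

For the last assertion, take $K=K_1$ and $\Lambda=L_{r-1}$, and force a decision after round $r$. Then $K'=K_{r-1}$ and $b_1=\lceil\Phi_r\rceil$. Since $L_j\le2^{L_{j+1}}$, we have $\Lambda_r\ge1/\varepsilon$. Hence $P_e\le\varepsilon^2+10\varepsilon^2\le\varepsilon$. ∎

## V. One-Way Protocols

Let each node use the uniform quantizer with $M$ cells. The leader decides by the sign of $D$, the sum of the cell midpoints minus $a$.

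**Theorem 2.** As $n\to\infty$ and $\varepsilon\to0$, this protocol attains $P_e\le\varepsilon$ with $R_{sum}=n\log(1/(\pi\varepsilon))+o(n)$.

*Proof.* The variable $MD$ is a shifted sum of $n$ independent uniform variables on $\{0,\dots,M-1\}$. Mattner and Roos [10] prove that, for $n\ge3$ and $M\ge2$, every point mass of such a sum is less than $p=\sqrt{6/(\pi(M^2-1)n)}$. The remainder is independent of $D$ and is distributed as $V_n/M$. Summing over the translate of $\mathbb Z$ that carries $MD$ gives
$$P_e\le p\sum_y\Pr[V_n\ge|y|]\le p\big(E|V_n|+\tfrac12\big)=\frac{1+o(1)}{\pi\sqrt{M^2-1}},$$
because $E|V_n|\sim\sqrt{n/(6\pi)}$. Thus $M=(1+o(1))/(\pi\varepsilon)$ suffices. ∎

**Remark 1.** The one-way rate in [1, eq. (16)] contains a further $\frac12\log n$ bits per node. That term comes from charging for every cell that meets the boundary. Most such cells lie almost entirely on one side, and Theorem 2 shows that the term is unnecessary.

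## VI. Lower Bounds

The idea for $r\ge2$ is as follows. If the first-round sides have measure about $w$, the class remains in doubt with probability of order at least $w\sqrt{K_{r-1}}$. In that event, a constant fraction of the nodes must send order $L_{r-1}$ bits in round 2. Minimizing $\log(1/w)+wL_{r-1}\sqrt{K_{r-1}}$ gives the second term of $\Phi_r$.

### A. The Transcript Locates the Input

We first reduce to cells whose sides have small diameter. The next lemma is the blocking argument of Montgomery-Smith [11].

**Lemma 2.** Let $\xi_1,\dots,\xi_k$ be iid and symmetric, with $E\xi_i^2=1$ and $E\xi_i^4\le3$. For $u_i\ge0$ and an integer $1\le\kappa\le k$,
$$\Pr\Big[\sum u_i\xi_i\ge\sqrt{\kappa/(8k)}\sum u_i\Big]\ge16^{-\kappa}.$$

*Proof.* Split the indices into $\kappa$ blocks of size at most $2k/\kappa$. A block sum has standard deviation $s\ge\sqrt{\kappa/(2k)}\sum_{\rm block}u_i$ and fourth moment at most $3s^4$. By the Paley–Zygmund inequality and symmetry, it is at least $s/2$ with probability at least $3/32$. The blocks are independent. ∎

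**Lemma 3.** Consider a protocol with any number of rounds and $P_e\le\varepsilon\le1/16$. Let $\mu_i=E[X_i\mid\Pi]$, $q=\lceil\sqrt{K_1}\rceil$ and $Y_i=\lfloor qX_i\rfloor$. Then
$$\sum_iE|X_i-\mu_i|=O(n/\sqrt{K_1}),\qquad H(Y_1,\dots,Y_n\mid\Pi)=O(n).$$

*Proof.* Both claims are trivial if $K_1<8$. Otherwise let $\kappa=\lfloor K_1/8\rfloor$, so that $16^\kappa\le\varepsilon^{-1/2}$.

Work first within one final cell. Put $N_i=X_i-\mu_i$, $d_i=E|N_i|$ and $\mu=\sum\mu_i$, and let $\xi_i$ be independent fair signs. For $t\ge0$, Jensen's inequality applied to $(N_i)_+$ gives
$$E(N_i-t)_+\ge(d_i/2-t)_+\ge E(d_i\xi_i/2-t)_+ .$$
The inequality between the outer terms also holds for $t<0$. To see this, apply it to $-N_i$ and use $(y-t)_+=y-t+(t-y)_+$.

Replacing the $N_i$ by $d_i\xi_i/2$ one at a time, and then using Lemma 2, we obtain
$$E(S-a)_+\ge16^{-\kappa}\big(x-|\mu-a|\big),\qquad x=\tfrac12\sqrt{\kappa/(8n)}\sum_id_i .$$
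The same bound holds for $E(a-S)_+$. Whichever label the cell carries, one of these two expectations equals $E[|S-a|\mathbf 1_{\rm error}]$ in that cell.

Now average over cells. Since $E(S-a)^2=n/12$, the Cauchy–Schwarz inequality gives
$$Ex\le E|S-a|+\varepsilon^{-1/2}E\big[|S-a|\mathbf 1_{\rm error}\big]\le2\sqrt{n/12}.$$
This is the first claim.

An integer-valued variable $N$ has $H(N)\le E|N|+\log3$, by comparison with the distribution $2^{-|k|}/3$. Apply this to $Y_i-\lfloor q\mu_i\rfloor$, whose absolute value is at most $q|X_i-\mu_i|+1$. Summing over $i$ gives the second claim. ∎

By Lemma 3, appending $Y_i$ to the first message of each node $i$ raises $H(\Pi)$ by only $O(n)$. Since $H(Y_1,\dots,Y_n)=n\log q$, it also follows that, for any number of rounds,
$$R_{sum}\ge\tfrac n2\log K_1-O(n).\tag{6}$$

### B. Mass on the Boundary

For $F\subseteq[0,1)^n$ define
$$\sigma(F)=\int\mathbf 1_F\Big(x_1,\dots,x_{n-1},\,a-\sum_{i<n}x_i\Big)\,dx_1\cdots dx_{n-1}.$$
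Eliminating any other coordinate gives the same measure. Cells of volume zero therefore have $\sigma$-measure zero, and we ignore them. For a product set $B$ whose $k$th side has measure $w_k>0$, eliminating $x_k$ gives
$$\sigma(B)\le\operatorname{vol}(B)/w_k.\tag{7}$$

**Lemma 4.** Suppose $P_e\le\varepsilon$. Let $F$ be a union of final cells, each having two disjoint sets of nodes $I,I'$ with $\sum_Iw_i^2\ge\rho^2$ and $\sum_{I'}w_i^2\ge\rho^2$. Then $\sigma(F)\le2\sqrt\varepsilon/\rho$.

*Proof.* In such a cell $B$, enlarge $I,I'$ to a partition of the nodes. By (4), the conditional densities $p_I$ and $p_{I'}$ are at most $\sqrt2/\rho$. Put $g(s)=p_I(s)p_{I'}(a-s)$ and $h_B=\int g=\sigma(B)/\operatorname{vol}(B)$. Then
$$\Pr[S>a\mid B]=\iint_{s>t}p_I(s)p_{I'}(a-t)\,ds\,dt\ge\frac{\rho^2}2\iint_{s>t}g(s)g(t)\,ds\,dt=\frac{\rho^2h_B^2}4 .$$
The same bound holds for $\Pr[S<a\mid B]$. Hence $\sum_{B\subseteq F}\operatorname{vol}(B)h_B^2\le4\varepsilon/\rho^2$. Apply Cauchy–Schwarz to $\sigma(F)=\sum_{B\subseteq F}\operatorname{vol}(B)h_B$. ∎

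Next we show that the first round often leaves appreciable density at the boundary. Let $\bar w=\frac1n\sum_iEw_i(1)$. Let $G$ consist of the $\lceil n/2\rceil$ nodes with the largest $Ew_i(1)$, and let $W$ consist of the rest. Write $p_G$ for the conditional density of $S_G$ given the first-round messages of $G$.

**Lemma 5.** Suppose $n\ge n_0$ and every first-round side lies in an interval of length $1/q$. For each integer $1\le\kappa\le\min(q^2,n/2)$,
$$\Pr\Big[p_G(a-S_W)\ge\frac{16^{-\kappa}}{4\sqrt n}\Big]\ge c\sqrt\kappa\,\bar w .$$

*Proof.* Fix the first-round messages of $G$, and let $\mu$ be the conditional mean of $S_G$. Let
$$J=\big\{s:\ |s-\mu|\le2\sqrt n,\ \ p_G(s)\ge16^{-\kappa}/(4\sqrt n)\big\}.$$
By Hoeffding's inequality, the conditional probability that $S_G\notin J$ is at most
$$16^{-\kappa}+2e^{-8q^2}<2\cdot16^{-\kappa}.$$
So (3) gives $\Pr[|\sum_Gw_i(1)U_i|>|J|/2]<2\cdot16^{-\kappa}$. Lemma 2, applied to both tails with $\xi_i=\sqrt{12}\,U_i$, now yields
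$$|J|\ge\sqrt{\kappa/(24n)}\sum_{i\in G}w_i(1).$$

Let $\Gamma$ be the event $\big|\mu-|G|/2\big|\le\sqrt n$. On $\Gamma$, the set $a-J$ lies within $3\sqrt n$ of $|W|/2$. By the local limit theorem, the density of $S_W$ is at least $c/\sqrt n$ there. Since $S_W$ is independent of the first-round messages of $G$,
$$\Pr[a-S_W\in J]\ge\frac{c\sqrt\kappa}n\sum_{i\in G}E[w_i(1)\mathbf 1_\Gamma].$$

The variable $\mu$ is a sum of independent terms in $[0,1]$, each with mean $1/2$ and variance at most $1/12$. By Chebyshev's inequality, $\Gamma$ has probability at least $1/2$ even given the first message of any one node. The last sum is therefore at least $n\bar w/4$. ∎

### C. A Tight Lower Bound for $r\ge2$

**Theorem 3.** For $n\ge n_0$, $r\ge2$ and $0<\varepsilon\le1/16$, we have $R_r(n,\varepsilon)\ge n\Phi_r-O(n)$.

*Proof.* Write $\Lambda=L_{r-1}$ and $K'=K_{r-1}$. Append the $Y_i$ of Lemma 3 to the first messages. From now on, cells and sides refer to this enlarged transcript, whose entropy is $H\le R_{sum}+O(n)$. In view of (6), it suffices to treat the case $\Lambda^3\ge K_1$ and to prove
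$$H\ge n\log(\Lambda\sqrt{K'})-O(n).\tag{8}$$
Since $K'\le\Lambda$, we may also assume that $\Lambda$ exceeds a large absolute constant and that $H\le2n\log\Lambda$.

Call node $i$ *fine* if $w_i(2)<2^{-\Lambda/4}$. Let $Z$ be the event that at most $n/4$ nodes of $W$ are fine. We first prove that
$$\sigma(Z)\le6\cdot2^{-\Lambda/4}/\sqrt n.\tag{9}$$

*Proof of (9) for $r=2$.* Here $\varepsilon=2^{-\Lambda}$. For large $n$, every cell in $Z$ has two disjoint sets of at least $n/9$ nodes that are not fine. Apply Lemma 4 with $\rho=\sqrt n\,2^{-\Lambda/4}/3$.

*Proof of (9) for $r>2$.* Since $\Lambda>4$, we have $L_j=2^{L_{j+1}}$ for $j\le r-2$. Thus $L_1\ge2^\Lambda>\Lambda^3\ge K_1$, which forces $n=K_1\le\Lambda^3$.

For $2\le j\le r$ put $t_j=L_{r+1-j}/4$. Then $t_2=\Lambda/4$, $t_r=L_1/4$ and $t_{j+1}=2^{4t_j}/4$. Let $Z_j$ be the event that at least two nodes have $w_i(j)\ge2^{-t_j}$. We have $Z\subseteq Z_2$, and Lemma 4 gives $\sigma(Z_r)\le2\cdot2^{-L_1/4}$.

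For $j<r$, take a round-$j$ cell in $Z_j$ and choose two such nodes $i,k$. If $Z_{j+1}$ fails, one of their sides falls below $2^{-t_{j+1}}$. The part of the cell where this happens to node $i$ is a product set with the same $k$th side, because the messages of a round are simultaneous. By (7), its $\sigma$-measure is at most $2^{t_j}$ times its volume. The same holds with $i$ and $k$ exchanged. Summing over cells, and using Markov's inequality with (2),
$$\sigma(Z_j\setminus Z_{j+1})\le2^{t_j}\sum_i\Pr\big[w_i(j+1)<2^{-t_{j+1}}\big]\le\frac{2^{t_j}H}{t_{j+1}}=4H2^{-3t_j}.$$
Since $t_{j+1}\ge t_j+1$, it follows that
$$\sigma(Z)\le8H2^{-3\Lambda/4}+2\cdot2^{-L_1/4}.$$
Now $H\le2\Lambda^3\log\Lambda$, $L_1\ge2^\Lambda$ and $\sqrt n\le\Lambda^{3/2}$. So (9) holds for large $\Lambda$.

*The probability that many nodes are fine.* The event $Z$ is determined by the first-round messages of $G$ and the inputs of $W$. Eliminating a coordinate of $G$ in the definition of $\sigma$ therefore gives
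$$\sigma(Z)=E\big[\mathbf 1_Z\,p_G(a-S_W)\big].$$
Take $\kappa=\lfloor K'/32\rfloor$, which is allowed in Lemma 5 because $K'\le K_1\le q^2$. Let $F$ be the event in that lemma. Since $16^\kappa\le2^{\Lambda/8}$, (9) implies
$$\Pr[Z\cap F]\le4\sqrt n\,16^\kappa\sigma(Z)\le24\cdot2^{-\Lambda/8}.$$
Hence, for an absolute constant $0<c_1\le1$,
$$\Pr[Z^c]\ge c_1\sqrt{K'}\,\bar w-24\cdot2^{-\Lambda/8}.\tag{10}$$

*The cost of the first two rounds.* Put $M=c_1\Lambda\sqrt{K'}/32$. For large $\Lambda$ we have $\log M\le\Lambda/8$. For every node and every input,
$$\log\frac1{w_i(2)}\ge\log M-Mw_i(1)+\frac\Lambda8\mathbf 1\{i\text{ is fine}\}.$$
For a fine node this holds because the left side exceeds $\Lambda/4$. For any other node it follows from $w_i(2)\le w_i(1)$ and $\log y\le y$. Sum over $i$, take expectations and use (10):
$$H\ge n\log M-nM\bar w+\frac{n\Lambda}{32}\Pr[Z^c]\ge n\log M-\tfrac34n\Lambda2^{-\Lambda/8}.$$
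This proves (8). ∎

**Remark 2.** Theorem 3 also holds with shared randomness. For $\varepsilon>2^{-8}$ it is trivial. Otherwise, with probability at least $1-\sqrt\varepsilon$, the seed selects a deterministic protocol with error at most $\sqrt\varepsilon$. Replacing $\varepsilon$ by $\sqrt\varepsilon$ changes each $L_j$ by a factor of at most 2, and $\sqrt\varepsilon\,\Phi_r=O(1)$.

### D. $r=1$

**Theorem 4.** As $n\to\infty$ and $\varepsilon\to0$, at any relative speed, $R_1(n,\varepsilon)\ge n\log(1/(\pi\varepsilon))-o(n)$.

*Proof.* Write $w_i=w_i(1)$. By (2) and Jensen's inequality, $\bar w\ge2^{-R_{sum}/n}$.

Fix $0<\theta<1/6$. In this proof, $W$ consists of the $\lfloor\theta n\rfloor$ nodes with the smallest $Ew_i$, and $G$ of the other $k$ nodes. Given the messages of $G$, let $S_G$ have distribution function $F$, mean $\mu$ and variance $v$. Let $p_W$ be the unconditional density of $S_W$. Even a leader that is told the inputs of $W$ has
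$$P_e\ge E\int p_W(a-s)\min\big(F(s),1-F(s)\big)\,ds.\tag{11}$$

Lemma 3 gives $Ev\le\sum_iE|X_i-\mu_i|=o(n)$. Choose $\eta\to0$ so slowly that $Ev+1=o(\eta^2n)$, and put
$$\Psi=\mathbf 1\{v\le\theta\eta^2n\}\inf_{|s-\mu|\le\eta\sqrt n}p_W(a-s).$$

Fix the messages of $G$, and suppose $v\le\theta\eta^2n$. For $\theta\le t<1/2$, the interval $J_t=\{s:t\le F(s)\le1-t\}$ lies within $\eta\sqrt n$ of $\mu$, by Chebyshev's inequality. Let $V=\sum_Gw_iU_i$, and define $Q(t)$ by $\Pr[|V|>Q(t)]=2t$. By (3), $|J_t|\ge2Q(t)$. Therefore
$$\int_\theta^{1/2}|J_t|\,dt\ge E\big[|V|\mathbf 1\{|V|\le Q(\theta)\}\big]\ge E|V|-\sqrt{2\theta EV^2}\ge(1-\sqrt{6\theta})E|V|.$$
The last step uses $EV^2\le3(E|V|)^2$, which follows from Hölder's inequality and $EV^4\le3(EV^2)^2$.

As a function of $(w_i)_{i\in G}$, the quantity $E|V|$ is convex and symmetric. Hence $E|V|\ge k^{-1}E|V_k|\sum_Gw_i$. Substituting in (11),
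$$\varepsilon\ge(1-\sqrt{6\theta})\frac{E|V_k|}k\sum_{i\in G}E[w_i\Psi].\tag{12}$$

Now condition only on the message of one node $i\in G$. The other nodes are unaffected, so $v$ and $(S_G-\mu)^2$ both have conditional mean at most $Ev+1$. The indicator in $\Psi$ therefore tends to 1 in probability. Also $(\mu-k/2)/\sqrt n$ has the same limit law as $(S_G-k/2)/\sqrt n$, namely $N(0,(1-\theta)/12)$.

By the local limit theorem, $\sqrt n\,p_W(|W|/2+x\sqrt n)$ converges uniformly to the $N(0,\theta/12)$ density. The conditional mean of $\sqrt n\,\Psi$ thus tends to the convolution of these two Gaussian densities at zero, which is $\sqrt{6/\pi}$. This holds along every sequence of choices of $i$ and its message, so it holds uniformly.

Since $k^{-1}\sum_GEw_i\ge\bar w$ and $E|V_k|\sim\sqrt{k/(6\pi)}$, (12) becomes
$$\varepsilon\ge(1-o(1))\,\frac{(1-\sqrt{6\theta})\sqrt{1-\theta}}\pi\,2^{-R_{sum}/n}.$$
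The theorem follows because $\theta$ is arbitrarily small. ∎

## VII. The Stopping Time of Zero-Error Protocols

By (6) with $\varepsilon=2^{-n}$, a zero-error protocol has $R_{sum}\ge\frac n2\log n-O(n)$. We now determine how quickly a protocol at this rate can stop. Define $\operatorname{tw}_1(x)=2^x$ and $\operatorname{tw}_{j+1}(x)=2^{\operatorname{tw}_j(x)}$.

**Theorem 5.** Let $n\ge n_0$.

(i) There is a zero-error protocol with $R_{sum}\le\frac n2\log n+O(n)$ such that
$$\Pr[T>r]\le1/\operatorname{tw}_{r-1}(n^{1/3})\quad\text{for all }r\ge2 .$$

(ii) For every $A$ there is an $A'$, depending only on $A$, such that every zero-error protocol with $R_{sum}\le\frac n2\log n+An$ has
$$\Pr[T>r]\ge1/\operatorname{tw}_{r-1}(A'n^{1/3})\quad\text{for all }r\ge2 .$$

*Proof.* For (i), use Theorem 1 with $K=n$ and $\Lambda=n^{1/3}$. Then $b_1=\lceil\frac12\log n\rceil$, $\Lambda_r=\operatorname{tw}_{r-1}(n^{1/3})$ and $10/\Lambda_r^2\le1/\Lambda_r$.

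For (ii), let $x\ge4$ and $\varepsilon=1/\operatorname{tw}_{r-1}(x)$, so that $L_{r-1}=x$. Suppose $\Pr[T>r]\le\varepsilon$. Cutting the protocol off after round $r$ gives error at most $\varepsilon$. By Theorem 3,
$$x\sqrt{\min(n,x)}\le A_1\sqrt n$$
for some $A_1\ge1$ depending only on $A$. Whether $x\le n$ or $x>n$, this implies $x\le A_1n^{1/3}$. Take $A'=4A_1$. ∎

## VIII. Summary and Conclusions

For the balanced classifier with independent uniform inputs and large $n$, equation (1) gives the sum rate for every $r\ge2$ and $0<\varepsilon\le1/16$, to within $O(1)$ bits per node. When $\varepsilon\to0$ with $\varepsilon\ge2^{-n}$, two rounds cost asymptotically three times as much as three rounds. Three rounds stay within $O(1)$ bits per node of unlimited interaction exactly when $\log\log(1/\varepsilon)=O(n^{1/3})$.

With one round, no encoder improves on the uniform quantizer by more than $o(1)$ bits per node as $n\to\infty$ and $\varepsilon\to0$. We make no claim of exact optimality at finite $n$. The coefficient of the $O(n)$ term in (1), and the trade-off for $\gamma\ne0$, are not determined here.
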